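# The Complexity of Repairing Models for Lifted Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Lex-leader constraints prune a search by discarding models that are lexicographically larger than a symmetric copy. For relational theories, Kopp, Singla and Kautz post one such constraint for each pair of adjacent interchangeable constants, and show that every orbit keeps a model. In this work, we ask whether that model can be found: given any model, can its constants be efficiently permuted so that the constraints hold? For arbitrary lists of symmetries this problem is PLS-complete. We settle it for swaps of constants, with the ground atoms in the usual lexicographic order. For swaps of constants adjacent in their class, it is solvable in time polynomial in the size of the ground model, for any number of predicates of any arity. Consequently, extended resolution simulates this form of symmetry breaking. If a constraint is posted for *every* pair of interchangeable constants, there is a sharp threshold. The problem is polynomial up to arity two, and PLS-complete with one binary and one ternary predicate, even without evidence.

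## 1 Introduction

Kopp, Singla and Kautz [9] partition the constants of a relational theory into *term equivalent* classes, whose members the evidence cannot tell apart. They then add the formula CSBP, which contains a lex-leader constraint for each swap of two adjacent members of a class. This is sound because the least model of every orbit satisfies CSBP.

That argument gives no efficient way to produce a surviving model, since finding the least model of an orbit is NP-hard [1, 4]. Repeatedly applying a violated swap does terminate, but the obvious bound on the number of steps is exponential. We call the task of permuting a given model so that it satisfies the constraints the *repair problem*.

Repair matters for two reasons. A good model found by a heuristic such as MaxWalkSAT must be repaired before it is feasible for an exact solver that uses CSBP. A provably correct repair procedure also lets us turn a refutation that uses CSBP into a refutation of the original theory.

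We determine the complexity of repair for CSBP and for its natural strengthening to all swaps within a class. In each case atoms are ordered lexicographically, adjacency refers to the same order on constants, and the model is given as a truth table.

| Constraints posted | Maximum arity at most 2 | Maximum arity 3 or more |
|---|---|---|
| Adjacent swaps (CSBP) | polynomial (Theorem 4.1) | polynomial (Theorem 4.1) |
| All swaps | polynomial (Theorem 6.1) | PLS-complete (Theorem 6.2) |

The exponent in the first row does not depend on the arity. Adjacent swaps were chosen in [9] to keep the formula small. Our results show that they also keep repair tractable, which all swaps do not unless every PLS problem is polynomial. Theorem 5.1 gives the consequence for refutations. All theorems are proved in the supplementary material at the end.

## 2 Background

**Relational Theories** Let $\mathcal D$ be a linearly ordered set of $n$ typed constants. The well-typed ground atoms $\alpha_1<\dots<\alpha_N$ are ordered first by predicate and then lexicographically by arguments. This is how we read the induced order of [9, Section 5.1]. A model $M$ assigns 0 or 1 to each atom, and models are compared lexicographically as words of length $N$. "Polynomial" means polynomial in $n$, $N$ and the maximum arity.

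Let $Z$ be a partition of $\mathcal D$ into *classes*, each within one type. Classes need not be intervals. Let $\Theta^Z$ be the group of permutations that preserve every class, and put $M^\sigma(\alpha)=M(\sigma\alpha)$. Then $(M^\sigma)^\tau=M^{\sigma\tau}$. We say that *position* $p$ *holds* the constant $\sigma(p)$. If $Z$ is term equivalent for a theory $\mathcal T$, then $\Theta^Z$ maps models of $\mathcal T$ to models of the same weight [9].

**Symmetry Breaking** A *swap* is a transposition of two members of a class. It is *adjacent* if no member of that class lies between them. The lex-leader constraint of a swap $\tau$ holds in $M$ if $M\le M^\tau$ [4]. The formula $CSBP(Z)$ is the conjunction of these constraints over the adjacent swaps.

Using all swaps is strictly stronger. On the class $\{1,2,3\}$, the relation $\{(1,3),(2,3)\}$ satisfies CSBP but violates the constraint of $(1\,3)$.

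**Definition 2.1.** Given $M$ and $Z$, *adjacent repair* asks for $\sigma\in\Theta^Z$ such that $M^\sigma\le M^{\sigma\tau}$ for every adjacent swap $\tau$. *Full repair* asks for the same for every swap.

**Local Search** Both problems ask for a local minimum of an efficiently computable cost over polynomial-size neighborhoods, so they lie in the class PLS [7]. Our hardness proof starts from LocalLexMax-4-SAT. Its input is an ordered list of clauses with at most four literals each. The cost of an assignment is the word with a 1 for each violated clause and a 0 for each satisfied one. The task is to find an assignment whose cost is not lexicographically lowered by flipping any one variable. This problem is PLS-complete [14, Theorem 3].

## 3 Related Work

Our question has roots in both matrix algorithms and proof complexity. For one binary predicate between two types, each a single class, CSBP is the double-lex constraint of Flener *et al.* [5]. Up to conventions of direction, repair is then Lubiw's *doubly lexical ordering* problem [11]. She solves it in almost linear time and also treats neighborhood matrices of graphs. Paige and Tarjan [12] give a faster algorithm by partition refinement. Theorem 4.1 extends polynomial-time solvability, though not these running times, to all relational structures. Constraints from all vertex swaps are used for graph search by Codish *et al.* [2].

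Heule, Hunt and Wetzler [6] studied symmetry breaking in the DRAT proof format. Kołodziejczyk and Thapen [8] showed that the lex-leader constraint of a *single* symmetry can be simulated in extended resolution. We borrow their method of formalizing a repair procedure in bounded arithmetic. We apply it to up to $n-1$ interacting, noncommuting symmetries.

Answering a question of Thapen, Scheder and Tantow proved that repair is PLS-complete for arbitrary lists of permutations [13], even commuting ones [14]. Their reductions choose both the permutations and the order of the bits. In Theorem 6.2 both are dictated by $n$, and only the model can be chosen. Our construction reuses one idea from [14], which credits it to Buchheim and Jünger: there is one object for each local assignment to a constraint.

## 4 Repair for Adjacent Swaps

Our algorithm fixes one atom at a time. Making each atom false whenever $\Theta^Z$ allows it would compute the least model of the orbit. We instead search within a shrinking subgroup, which contains every adjacent swap that could still produce a tie.

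### 4.1 Consistent Swaps

Write $A_t=\{\alpha_1,\dots,\alpha_t\}$.

**Definition 4.1.** An adjacent swap $\tau$ is *$t$-consistent* for $M$ if $M(\tau\alpha)=M(\alpha)$ whenever both $\alpha$ and $\tau\alpha$ lie in $A_t$. View these swaps as edges on $\mathcal D$, and call the connected components *blocks*. Let $B_t(M)$ be the group of permutations that preserve every block.

A block is a run of consecutive members of a class, and every adjacent swap inside it is $t$-consistent.

For an atom $\alpha$, obtain $\mathrm{can}(\alpha)$ as follows. Within each block, rename the distinct arguments of $\alpha$, in order of first occurrence, to the first, second, and subsequent members of the block. Then $\mathrm{can}(\beta\alpha)=\mathrm{can}(\alpha)$ for all $\beta\in B_t(M)$.

The set $A_t$ is generally not invariant under $B_t(M)$. Nevertheless, consistency with the generators implies consistency with the whole group. This is where adjacency is used.

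**Lemma 4.1.** If $\alpha\in A_t$, then $\mathrm{can}(\alpha)\in A_t$ and $M(\mathrm{can}(\alpha))=M(\alpha)$.

### 4.2 The Algorithm

Suppose we guess the image of $\alpha_{t+1}$, for which there are at most $N$ choices. By Lemma 4.1, preserving the earlier atoms then imposes a separate condition on the image of each constant. The search becomes a matching problem.

**Lemma 4.2.** Given $M$ and $t<N$, one can in polynomial time find $\beta\in B_t(M)$ such that $M^\beta$ agrees with $M$ on $A_t$ and $M^\beta(\alpha_{t+1})=0$, or decide that none exists.

Start with $\sigma_0=\mathrm{id}$. For $t=0,\dots,N-1$, apply Lemma 4.2 to $M^{\sigma_t}$. Set $\sigma_{t+1}=\sigma_t\beta$ if it returns $\beta$, and $\sigma_{t+1}=\sigma_t$ otherwise. Output $\sigma_N$.

**Theorem 4.1.** For the lexicographic atom order, this algorithm solves adjacent repair in polynomial time, even when the predicates and their arities are part of the input.

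**Corollary 4.1.** If $Z$ is term equivalent for $\mathcal T$, any model of $\mathcal T$ can be turned in polynomial time into a model of $\mathcal T\wedge CSBP(Z)$ of the same weight.

## 5 Certifying Term Equivalent Symmetry Breaking

Extended resolution (ER) is resolution with a rule for defining new variables. It is polynomially equivalent to DRAT (see [8]). Since CSBP is generally not implied by the theory, it cannot simply be derived. We instead use new variables to describe the repaired model, and derive the theory and CSBP for those variables.

Encode $CSBP(Z)$ in CNF in the standard way, with auxiliary variables defined to equal its subformulas.

**Theorem 5.1.** Let $\Gamma$ be a CNF over the lexicographically ordered ground atoms that every adjacent swap maps to itself. An ER refutation of $\Gamma\wedge CSBP(Z)$ can be converted into an ER refutation of $\Gamma$, in time polynomial in its size, $n$, $N$ and the maximum arity.

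In particular, this covers double-lex constraints on matrices and their analogues for arrays of any dimension.

## 6 Repair for All Swaps

A non-adjacent swap can preserve a prefix of the model while changing which other swaps preserve it. With binary predicates, these chains of ties split into independent parts. With a ternary predicate, they can carry out a computation.

### 6.1 Binary Predicates

Consider one relation $R$ on $\mathcal D$. *Row $p$* of $\sigma$ is the word $(R(\sigma p,\sigma q))_{q\in\mathcal D}$. Let $I$ be an initial segment of the positions, and call the constants they hold *anchors*.

**Definition 6.1.** A swap $\tau$ is a *tie* at $\sigma$ if $\sigma$ and $\sigma\tau$ have the same rows in $I$. A *plateau* $\Pi$ consists of all permutations reachable from a given one by ties. It is *closed* if no swap, applied to any member, lowers the word formed by the rows in $I$.

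Let $H$ be the graph on the constants with an edge $\{a,b\}$ whenever some tie in $\Pi$ exchanges $a$ and $b$ while at least one of them is an anchor. Throughout $\Pi$, each position in $I$ holds constants from a single component of $H$. The next lemma says that the components are independent and simple.

**Lemma 6.1.** Let $K$ be a component of $H$.

1. For each $p\in I$ whose anchor lies outside $K$, the value $R(\sigma p,w)$ is the same for all $w\in K$ and $\sigma\in\Pi$.
2. If $K$ contains one anchor, every edge of $H$ at the current anchor is a tie.
3. If $K$ contains at least two anchors, then $R(a,b)$ is the same for all distinct $a,b\in K$, and every exchange within $K$ is always a tie.

This lets us minimize the next row over an entire closed plateau.

**Theorem 6.1.** For the lexicographic atom order and predicates of arity at most two, full repair is solvable in polynomial time.

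### 6.2 Ternary Predicates

We now encode an instance of LocalLexMax-4-SAT in a model with a single class.

**Registers** For each variable $x_j$, create two Boolean *registers* $x_j$ and $x_j'$, called partners. Number the registers $1,\dots,\ell$, and write $\rho^*$ for the partner of $\rho$. *Updating* $x_j$ means setting $x_j:=x_j'$, and updating $x_j'$ means setting $x_j':=\neg x_j$. Write $s^\rho$ for the assignment $s$ after updating $\rho$.

The *constraints* are the given clauses in order, followed by $x_j\ne x_j'$ for each $j$. Let $\mathrm{cost}(s)$ be their word of violations. Call $s$ *stable* if no update lowers its cost.

A stable $s$ has $x_j'\ne x_j$, since otherwise updating $x_j'$ would help. Updating $x_j$ therefore flips it. So a stable assignment solves the given instance.

Define scopes $S_1,\dots,S_m$ as follows. For $i\le\ell$, let $S_i=\{i\}$. Let $S_{\ell+j}$ consist of the registers of the $j$th constraint and their partners. Thus $|S_i|\le 8$.

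**Constants** Let $G_1,\dots,G_g$ be the following *families*, in this order:

$$\{f,f'\},\qquad V=\{h\}\cup\{v_\rho^0,v_\rho^1:\rho\le\ell\},\qquad O_1,\dots,O_m,\qquad\{d_1\},\qquad\{d_2\}.$$

Here $O_i=\{(i,a):a\in\{0,1\}^{S_i}\}$. The domain consists of these constants and $g$ *labels* $e_1,\dots,e_g$.

**The Binary Predicate** The first predicate $E$ forces the families into a fixed layout. Let $E(a,b)$ hold exactly when, for some $c$, we have $a\in G_c$ and $b\in\{e_1,\dots,e_c\}\cup(G_c\setminus\{a\})$.

**The Ternary Predicate** One member of $V$ will serve as a head that carries values into and out of registers, like the hole in a sliding puzzle. Say that $v_\rho^0$ and $v_\rho^1$ *open* register $\rho$, while $h$ opens none. For $x\in V$, let $\mathrm{ptr}_x(\rho,\gamma)$ be $h$ if $x$ opens $\rho$, and $v_\rho^\gamma$ otherwise. This is never $x$ itself.

The atom $R(x,z,w)$ holds exactly when $x\in V$ and one of the following applies.

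- $z\in V$ and $w=f$.
- $z=(i,a)$ and $w=\mathrm{ptr}_x(\rho,a(\rho))$ for some $\rho\in S_i$.
- $z=(\ell+j,a)$, $w=f$, and $\hat a$ violates the $j$th constraint. Here $\hat a=a^\rho$ if $x$ opens some $\rho\in S_{\ell+j}$, and $\hat a=a$ otherwise.
- $z=d_1$, $x=v_\rho^\gamma$ and $w=v_{\rho^*}^\delta$, where $\delta$ is the value of $\rho^*$ for which updating $\rho$ writes $\gamma$.
- $z=d_2$, $x=v_\rho^\gamma$ and $w=(i,a)$, where $\rho\in S_i$ and $a(\rho)\ne\gamma$.

Opening a register evaluates all constraints as though it had already been updated. The rows of $d_1$ and $d_2$ then force the update to be completed.

**Theorem 6.2.** For the lexicographic atom order, full repair is PLS-complete, even with one binary predicate, one ternary predicate, and all constants in one class.

## 7 Conclusion and Future Work

We have made the soundness of CSBP constructive for the lexicographic atom order: every model can be repaired in polynomial time, and the constraints can be eliminated from ER refutations. For all swaps, repair stays polynomial up to arity two and becomes PLS-complete at arity three. We have not implemented the algorithms or optimized their running times. Future work includes repair in time nearly linear in the number of true atoms, certificates small enough for practical proof logging, and other natural atom orders.

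# Supplementary Material

## 4.1 Consistent Swaps

*Proof of Lemma 4.1.* We use induction along the atom order. Suppose $\alpha\ne\mathrm{can}(\alpha)$. Then some block has consecutive members $b<b'$ such that $b'$ occurs in $\alpha$ and $b$ does not occur before the first occurrence of $b'$. Otherwise the arguments from every block would first appear in their canonical order.

The swap $\tau=(b\,b')$ leaves the arguments before that occurrence unchanged and lowers that occurrence. Hence $\tau\alpha<\alpha$, so $\tau\alpha\in A_t$. Since $\tau$ is $t$-consistent, $M(\tau\alpha)=M(\alpha)$. Finally, $\mathrm{can}(\tau\alpha)=\mathrm{can}(\alpha)$, and the induction hypothesis applies to $\tau\alpha$. $\square$

## 4.2 The Algorithm

*Proof of Lemma 4.2.* Call an atom $\alpha$ *bad* if $\mathrm{can}(\alpha)\in A_t$ and $M(\alpha)\ne M(\mathrm{can}(\alpha))$. For $\alpha\in A_t$ and $\beta\in B_t(M)$, Lemma 4.1 shows that $\mathrm{can}(\beta\alpha)$ lies in $A_t$ and has value $M(\alpha)$. Therefore $M^\beta$ agrees with $M$ on $A_t$ exactly when $\beta A_t$ contains no bad atom.

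Let $\alpha_{t+1}=P(u_1,\dots,u_k)$. The atoms of earlier predicates are permuted among themselves. They all lie in $A_t$, so none is bad. The rest of $A_t$ is the union of the *boxes*

$$P(u_1,\dots,u_{j-1},p,*,\dots,*),$$

where $1\le j\le k$, the constant $p<u_j$ has the type of argument $j$, and each star ranges over its whole type.

As a candidate for $\beta\alpha_{t+1}$, try each false atom $P(v_1,\dots,v_k)$ with the same canonical form as $\alpha_{t+1}$. The map $u_j\mapsto v_j$ is then a well-defined injection that preserves blocks. Any $\beta\in B_t(M)$ extending it maps the box above *onto* $P(v_1,\dots,v_{j-1},\beta p,*,\dots,*)$.

Let $W_j$ be the set of constants $c$ of the type of argument $j$ for which $P(v_1,\dots,v_{j-1},c,*,\dots,*)$ contains no bad atom. Let $L(p)$ be the block of $p$, intersected with every $W_j$ such that $p<u_j$ and $p$ has the type of argument $j$. The solutions for this candidate are exactly the permutations satisfying

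$$\beta u_j=v_j\ \text{ for all } j,\qquad \beta p\in L(p)\ \text{ for all } p.$$

Within a block the lists are nested: $p<p'$ implies $L(p)\subseteq L(p')$. First check that $v_j\in L(u_j)$ for all $j$. Then process the other constants $p$ in increasing order, giving each an unused member of $L(p)\setminus\{v_1,\dots,v_k\}$.

If this fails at $p$, all of that set has been given to earlier members of the block. Those members and $p$ outnumber the set, and all their lists lie in $L(p)$. So the candidate has no solution.

There are at most $N$ candidates, and each takes polynomial time. $\square$

*Proof of Theorem 4.1.* Put $M_t=M^{\sigma_t}$ and

$$\Sigma_t=\{\sigma_t\beta:\ \beta\in B_t(M_t),\ M_t^\beta\text{ agrees with }M_t\text{ on }A_t\}.$$

By construction, $\sigma_{t+1}$ belongs to $\Sigma_t$ and minimizes the value of $\alpha_{t+1}$ over $\Sigma_t$.

The models $M_{t+1}$ and $M_t$ agree on $A_t$. A swap that is $(t+1)$-consistent for $M_{t+1}$ is therefore $t$-consistent for $M_t$. It follows that $B_{t+1}(M_{t+1})\subseteq B_t(M_t)$ and $\Sigma_{t+1}\subseteq\Sigma_t$. Thus the output $\sigma=\sigma_N$ lies in every $\Sigma_t$. Since it lies in $\Sigma_{t+1}$, it too minimizes $\alpha_{t+1}$ over $\Sigma_t$.

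Suppose $M^{\sigma\tau}<M^\sigma$ for an adjacent swap $\tau$, with the first difference at $\alpha_{t+1}$. Both models agree with $M_t$ on $A_t$. Whenever $\alpha,\tau\alpha\in A_t$, we get

$$M_t(\tau\alpha)=M^\sigma(\tau\alpha)=M^{\sigma\tau}(\alpha)=M_t(\alpha).$$

So $\tau\in B_t(M_t)$ and $\sigma\tau\in\Sigma_t$. This contradicts the minimality of $\sigma$ at $\alpha_{t+1}$. The running time is that of $N$ applications of Lemma 4.2. $\square$

## 5 Certifying Term Equivalent Symmetry Breaking

*Proof of Theorem 5.1.* The theory PV has a symbol for each polynomial-time algorithm, and induction for polynomial-time predicates. By Cook's theorem, the propositional translations of a universal statement provable in PV have ER proofs constructible in polynomial time [3; 10, Chapter 12].

We apply this to the following statement: if all adjacent swaps preserve $\Gamma$, if $M\models\Gamma$, and if $\sigma$ is the algorithm's output, then $M^\sigma\models\Gamma\wedge CSBP(Z)$.

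Models and permutations are explicit tables, so membership in $B_t(M_t)$ and in $\Sigma_t$ are polynomial-time predicates. The proofs above are carried out in PV as follows.

- Lemma 4.1 is an induction on the index of an atom.
- Lemma 4.2 asserts that, for every $\beta$, if $\beta$ is a solution then the procedure returns a solution. Its proof uses induction along the greedy loop and compares the sizes of explicitly listed sets, which PV can count.
- Theorem 4.1 uses downward induction on $t$ for the predicate $\sigma_N\in\Sigma_t$. It then applies Lemma 4.2 to the explicit witness $\sigma_t^{-1}\sigma_N\tau$.
- For $M^\sigma\models\Gamma$, insertion sort writes $\sigma$ as a product of at most $n^2$ adjacent swaps, and we use induction along that product.

In the translation, fix every input except $M$. We obtain a circuit computing $M^\sigma$, whose gates are introduced as extension variables. We also obtain an ER derivation, from $\Gamma$, of $\Gamma\wedge CSBP(Z)$ on the circuit's outputs, with the auxiliary variables of CSBP introduced by their definitions. Append the given refutation, renaming its variables to these outputs and auxiliaries and giving its own extension variables fresh names. $\square$

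## 6.1 Binary Predicates

Write $a\approx b$ if $R(a,a)=R(b,b)$, $R(a,b)=R(b,a)$, and $R(a,w)=R(b,w)$ for all $w\notin\{a,b\}$. Comparing rows shows that exchanging two constants $a,b$ of a class is a tie exactly when:

- **(T1)** $R(x,a)=R(x,b)$ for every anchor $x\notin\{a,b\}$, and
- **(T2)** $a\approx b$, if $a$ or $b$ is an anchor.

In particular, every edge of $H$ satisfies $a\approx b$. This gives a fact we use repeatedly:

- **(F)** $R(\cdot,w)$ is constant along any path of $H$ that avoids $w$.

*Proof of Lemma 6.1.* (1) For $w\in K$, fact (F) shows that $R(\sigma p,w)$ does not depend on $\sigma\in\Pi$. Each edge of $K$ is a tie somewhere, so (T1) gives equal values at its two ends. Since $K$ is connected, the claim follows.

(2) By (1), anchors outside $K$ never violate (T1) for an exchange inside $K$. Every edge satisfies (T2).

(3) Give each edge $\{a,b\}$ the color $R(a,b)$. Suppose some $b\in K$ meets edges of both colors. Put

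$$K_\varepsilon=\{x\in K\setminus\{b\}:R(x,b)=\varepsilon\}.$$

By (F), no edge joins $K_0$ to $K_1$.

Let $\{a,b\}$ have color $\varepsilon$, and let $x\in K_{1-\varepsilon}$. A shortest path from $x$ to $b$ stays in $K_{1-\varepsilon}$ until it reaches $b$, so it avoids $a$. By (F), $R(x,a)=R(b,a)=\varepsilon\ne R(x,b)$. Thus an anchor in $K_{1-\varepsilon}$ prevents every edge of color $\varepsilon$ at $b$ from being a tie.

Start at a member of $\Pi$ where an edge of color 0 at $b$ is a tie. There $K_1$ has no anchor. Whenever $K_1$ has no anchor, $K_0$ has one, because $K$ has at least two. That anchor blocks the edges of color 1 at $b$, which are the only edges entering $K_1$. Hence $K_1$ has no anchor anywhere in $\Pi$, and those edges are never ties. This contradicts the definition of $H$.

Since $K$ is connected, all its edges therefore have one color $\varepsilon$. For distinct $a,b\in K$, apply (F) to a shortest path from $a$ to $b$ with its last vertex removed. This gives $R(a,b)=\varepsilon$. The diagonal values agree along edges, and by (F) so do the values $R(\cdot,w)$ for $w\notin K$. Together with (1), this gives (T1) and (T2) for every pair in $K$. $\square$

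*Proof of Theorem 6.1.* **Reduction to one relation.** Repair the first predicate and apply the resulting permutation to $M$. Then split each class by the equivalence relation "swapping $p$ and $q$ leaves this predicate's table unchanged", and continue with the next predicate and the finer classes. Later permutations preserve the earlier tables. A swap that has been split off therefore remains strictly worse.

Padding with false atoms does not affect comparisons. So each unary or binary predicate can be treated as a relation $R$ on $\mathcal D$, with unary predicates placed on the diagonal.

**Reduction to one row.** For $I=\emptyset$, the whole of $\Theta^Z$ is a closed plateau. Given a member of a closed plateau $\Pi$, we will find a member that minimizes the row at the next position $u$.

Its plateau for $I\cup\{u\}$ lies inside $\Pi$ and is again closed. Indeed, a swap cannot lower the rows in $I$, and a swap that preserves them stays in $\Pi$ and so cannot lower row $u$. After $n$ rounds we have a full repair.

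**Describing the plateau.** Put two positions outside $I$ in the same *cell* if they belong to the same class and their columns agree on the rows in $I$. Cells are fixed throughout $\Pi$, and swaps inside them are ties. Once the anchors are placed, the cell of every other constant is determined.

By Lemma 6.1, the members of $\Pi$ are obtained by exactly two kinds of choice. First, independently for each component $K$, choose distinct members of $K$ for its anchor positions. Then arrange each cell arbitrarily.

The lemma also lets us find the components by graph search. For each anchor position, try all swaps involving it, follow the ties, and store one permutation for each constant reached. Any of the choices above can then be realized by polynomially many ties.

If $K$ has several anchors, its other members lie in one fixed cell. If $K$ has one anchor, at position $p$, its other members lie in two fixed cells $Q_0$ and $Q_1$, possibly empty. Their columns differ only in row $p$, where $Q_\varepsilon$ has entry $\varepsilon$. All of $Q_0$ precedes all of $Q_1$, since otherwise a swap would lower row $p$, and $\Pi$ is closed.

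**Minimizing row $u$.** Try each constant $c$ as the occupant of $u$. This requires that $c$ be a non-anchor whose cell contains $u$, which restricts only the choice in the component of $c$. Given the anchors, the best arrangement puts $c$ at $u$ and sorts the rest of each cell with the zeros of $R(c,\cdot)$ first.

Score the choice in a component $K$ by the word of values $R(c,a)$ at its anchor positions. If $K$ has one anchor, break ties by the number of $w\in K\setminus\{c\}$ in $Q_0$ with $R(c,w)=1$.

A lower score gives a smaller row, and an equal score the same row, whatever is chosen elsewhere. For the first part of the score, this holds because anchor positions precede all others. If the first parts are equal, then $K\setminus\{c\}$ contributes the same number of ones to the cells. The only possible change is then a transfer of ones between $Q_0$ and $Q_1$, and $Q_0$ comes first.

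We may therefore minimize each score separately among the permitted choices. With one anchor, try every location. With several, fill the anchor positions from $K\setminus\{c\}$, taking zeros of $R(c,\cdot)$ first. The best result over all $c$ minimizes row $u$. $\square$

## 6.2 Ternary Predicates

*Proof of Theorem 6.2.* The construction has polynomial size. Let $\sigma$ be a full repair, so that no exchange of two constants lowers $M^\sigma$. We extract a stable assignment from $\sigma$.

**Step 1: the layout.** We claim that the positions hold, from left to right:

1. the labels;
2. one member of each of $G_1,\dots,G_g$, at positions we call their *fronts*;
3. the rest of $G_g$, then the rest of $G_{g-1}$, and so on down to $G_1$.

Labels have zero $E$-rows and all other constants have nonzero ones. If a label followed the first non-label, exchanging them would lower the model. So the labels come first.

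Suppose $G_1,\dots,G_{c-1}$ are placed as claimed. The remaining positions form an interval $J$ on which all earlier $E$-rows vanish. Swaps within $J$ thus preserve those rows.

The first position $p$ of $J$ holds a member of $G_c$. Otherwise, bringing one there would shrink the ones of row $p$ in the label columns to a proper subset. The rest of $G_c$ fills the end of $J$, since otherwise a swap would move a one of row $p$ to the right. This proves the claim.

Exchanges within a family preserve $E$ and the layout, so they are judged by $R$. We use only such exchanges from now on.

Let $x$, the *head*, be the constant at the front of $V$. All $R$-atoms with an earlier first position are false. Among those whose first position is the front of $V$, the first rows that can be nonzero are, in order:

- row $0$, at the front of $V$;
- rows $1,\dots,m$, at the fronts of $O_1,\dots,O_m$;
- the rows of $d_1$ and $d_2$.

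No exchange within a family can lower this sequence of rows.

Row 0 has its only one at $f$, so $f$ is in the last position. Just before it come $2\ell$ positions holding the rest of $V$. Call the first $\ell$ of them the *pool*, and name the others $r_\ell<\dots<r_1$. Let $(i,a_i)$ be the constant at the front of $O_i$. Define $s(\rho)=a_\rho(\rho)$ for each register $\rho$.

**Step 2: position $r_\rho$ holds $\mathrm{ptr}_x(\rho,s(\rho))$.** Row $\rho$ has a single one, at that constant. These constants are distinct for different registers, and differ from $x$.

Assume the claim for the smaller registers. The constant then lies in the pool or at some $r_j$ with $j\ge\rho$. If it were not at $r_\rho$, moving it there would preserve the earlier rows and lower row $\rho$.

**Step 3: each $a_i$ agrees with $s$ on every register that is not open.** A disagreement gives row $i$ a one in the pool. Bringing $(i,s|_{S_i})$ to the front of $O_i$ would preserve the earlier rows. It would leave row $i$ with ones only after the pool, which is an improvement.

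Consequently, apart from its last column, row $i$ has ones exactly at the positions $r_\rho$ with $\rho\in S_i$. The last column of rows $\ell+1,\dots,m$ spells $\mathrm{cost}(s)$ if $x=h$. If $x$ opens $\rho$, it spells $\mathrm{cost}(s^\rho)$, because the update of $\rho$ depends only on $\rho^*$, which is not open.

**Step 4: the head is $h$.** Suppose $x=v_\rho^\gamma$. Then $r_\rho$ holds $h$, and $v_\rho^{1-\gamma}$ is in the pool. Let $\gamma'=s^\rho(\rho)$. The single one in the row of $d_1$ is at $r_{\rho^*}$ if $\gamma=\gamma'$, and in the pool otherwise. Each of three exhaustive cases gives an improvement.

- *$\gamma\ne\gamma'$.* Exchange $x$ with $v_\rho^{\gamma'}$. The same register is open, so rows $0,\dots,m$ are unchanged. The one in the row of $d_1$ moves right, from the pool to $r_{\rho^*}$.
- *$\gamma=\gamma'$, and $a_i(\rho)\ne\gamma$ for some $i$ with $\rho\in S_i$.* Exchange $(i,a_i)$ with the member of $O_i$ that differs from it only at $\rho$. Since $\rho$ is open, rows $0,\dots,m$ and the row of $d_1$ are unchanged. In the row of $d_2$, a one moves right from the front of $O_i$.
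- *$\gamma=\gamma'$, and $a_i(\rho)=\gamma$ whenever $\rho\in S_i$.* Then $s^\rho=s$. Exchange $x$ with $h$. Every pointer to $\rho$ in rows $1,\dots,m$ becomes $v_\rho^\gamma$, which is now at $r_\rho$. So rows $0,\dots,m$ are unchanged, and the row of $d_1$ becomes zero.

**Step 5: $s$ is stable.** Since $x=h$, Step 3 gives $a_i=s|_{S_i}$ for all $i$. For any register $\rho$, exchange $h$ with $v_\rho^{s(\rho)}$, which is at $r_\rho$. Every pointer to $\rho$ becomes $h$, which is now at $r_\rho$.

The only change in rows $0,\dots,m$ is therefore that $\mathrm{cost}(s)$ is replaced by $\mathrm{cost}(s^\rho)$ in the last column. This exchange is not an improvement, so $\mathrm{cost}(s^\rho)\ge\mathrm{cost}(s)$.

Thus every full repair yields, in polynomial time, a solution of the LocalLexMax-4-SAT instance. Membership in PLS was noted in Section 2. $\square$
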